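# Approximating unique information: The price of a non-negative multivariate decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rauh, Bertschinger, Olbrich and Jost showed that the unique information $\widetilde{UI}$ does not extend to a non-negative decomposition on the partial information lattice. We ask how close such a decomposition can come when the target has $k$ states. We construct one, for any number of sources, whose unique information lies between $\exp(-C\,\widetilde{UI}^{-(k-1)/2})$ and $\widetilde{UI}$. In particular, it vanishes exactly when $\widetilde{UI}$ does. For every $k\ge3$ the exponent $(k-1)/2$ is optimal among non-negative decompositions that give a garbled source no unique information, whereas for $k=2$ there is no loss at all. For $n$ sources and $k\ge 3$, the best worst-case approximation factor in this class has order $n$ for single sources, and is $2^n$ up to a factor $O(\sqrt n)$ for groups of sources. The proofs use a dual formula for $\widetilde{UI}$ in terms of splittings of the entropy into two concave parts, and a volume estimate for convex functions.

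## I. Introduction

Let $X$ be a random variable of interest, the *target*, and let $Y,Z$ be two observations, the *sources*. All state spaces are finite, and information is measured in bits. Write $P$ for the joint distribution, and $\Delta_P$ for the set of distributions that agree with $P$ on the pairs $(X,Y)$ and $(X,Z)$. Bertschinger et al. [1] defined the unique and the shared information by

$$\widetilde{UI}(X:Y\setminus Z)=\min_{Q\in\Delta_P}MI_Q(X:Y|Z),\qquad \widetilde{SI}(X:Y;Z)=MI(X:Y)-\widetilde{UI}(X:Y\setminus Z).$$

The function $\widetilde{SI}$ is non-negative and symmetric in $Y,Z$. We call $Y$ a *garbling* of $Z$, and write $Y\preceq Z$, if $X-Z-Y$ is a Markov chain under some $Q\in\Delta_P$. Thus $\widetilde{UI}(X:Y\setminus Z)=0$ if and only if $Y\preceq Z$.

For a system of $n$ sources, Williams and Beer [2] look for a function $I_\cap(X:A_1;\dots;A_m)$ that measures the information shared by non-empty groups $A_i$ of sources. We speak of a *non-negative decomposition* if $I_\cap$ satisfies their axioms and has a non-negative Möbius inverse on the partial information (PI) lattice; see Section III. The unique information of the decomposition is

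$$UI(X:A\setminus B)=MI(X:A)-I_\cap(X:A;B).$$

Rauh et al. [3, Theorem 2] proved that $UI=\widetilde{UI}$ is impossible in general. Their example has three sources and a target with four states. It leaves open whether a moderate change of $\widetilde{UI}$, say by a factor that depends on the size of the target, would remove the conflict. In this paper we ask: *how much of $\widetilde{UI}$ can a non-negative decomposition retain?*

A decomposition *respects garbling* if $A\preceq B$ implies $UI(X:A\setminus B)=0$. This holds whenever $UI$ is bounded by a multiple of $\widetilde{UI}$. It also holds whenever $UI$ is a function of the marginals of $(X,A)$ and $(X,B)$, which is condition 1) in [3, Theorem 1]. Indeed, one may then pass to a Markov chain, where non-negativity gives $UI\le MI(X:A|B)=0$.

**Theorem 1.** *Let $X$ have $k\ge2$ states.*

1. *There is a function $I_\cap$ that gives a non-negative decomposition for every system, with any number of sources, such that for all groups $A,B$*
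$$\exp\!\big(-C\,\widetilde{UI}(X:A\setminus B)^{-(k-1)/2}\big)\le UI(X:A\setminus B)\le\widetilde{UI}(X:A\setminus B).$$
*Here $C$ depends only on $k$, and the left side is read as $0$ if $\widetilde{UI}=0$. The value $I_\cap(X:A_1;\dots;A_m)$ is a continuous function of the marginals of the pairs $(X,A_i)$ and is invariant under permutations of the states.*
2. *Let $k\ge3$ and fix a distribution of $X$ with full support. There is $c>0$ such that for every small enough $\eta>0$ some system has the following property. In each of its non-negative decompositions that respects garbling, two of the sources satisfy*
$$\widetilde{UI}(X:Y\setminus Z)\ge\eta,\qquad UI(X:Y\setminus Z)\le\exp\!\big(-c\,\eta^{-(k-1)/2}\big).$$

For a ternary target, $\eta$ bits of unique information can therefore shrink to $e^{-c/\eta}$ bits. The second result describes the loss in terms of the number of sources.

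**Theorem 2.**

1. *Every system of $n$ sources has a non-negative decomposition with $UI\le\widetilde{UI}$ for all pairs of groups and $UI\ge\widetilde{UI}/n$ for all pairs of single sources. It also has one with $2^{-n}\widetilde{UI}\le UI\le\widetilde{UI}$ for all pairs of groups.*
2. *Let $k\ge3$ and fix a distribution of $X$ with full support. There is $C$ such that for each $n\ge4$ some system of $n$ sources has the following property. In each of its non-negative decompositions that respects garbling, some pair of single sources has $\widetilde{UI}>0$ and $UI\le (C/n)\widetilde{UI}$. For another system of $n$ sources, the same holds for some pair of groups with the factor $C\sqrt n\,2^{-n}$.*

The impossibility theorem of [3] has been sharpened and complemented in [4], [5], and [6] surveys the known incompatibilities. These results concern axioms that are required to hold exactly. On the positive side, Kolchinsky [7] keeps the garbling order but gives up inclusion–exclusion. Mages and coauthors [8], [9] obtain non-negative decompositions by applying that order to one target state at a time, which recovers $\widetilde{UI}$ for binary targets. Bertschinger and Rauh [10] showed that the order is a lattice for binary targets but not in general. We know of no earlier non-negative decomposition for arbitrary targets and numbers of sources whose unique information has the same zeros as $\widetilde{UI}$, and of no earlier bounds like those above.

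In Section II we prove a dual formula for $\widetilde{UI}$, an entropic counterpart of a duality for the variance due to Bołbotowski and Bouchitté [11]. Section III contains the constructions. There we also show that the superadditivity inequality proposed at the end of [3] holds for binary targets and fails for a ternary one. Section IV proves the second parts of both theorems, and Section V interprets the results.

## II. Posteriors and parts of the entropy

Put $d=k-1$. Let $\Sigma$ be the $d$-dimensional simplex of distributions on the states of $X$, and let $p\in\Sigma$ be the distribution of $X$. The posterior $\pi_Y=P(X=\cdot\,|Y)$ is a random point of $\Sigma$ with mean $p$. Every finitely supported law on $\Sigma$ with mean $p$ arises from some source. Blackwell's theorem [12] states that

$$Y\preceq Z\iff E\phi(\pi_Y)\le E\phi(\pi_Z)\ \text{ for all continuous convex }\phi:\Sigma\to\mathbb R. \tag{1}$$

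For a concave function $G$ on $\Sigma$ we define, following DeGroot [13],

$$I_G(Y)=G(p)-E\,G(\pi_Y).$$

By Jensen's inequality, $I_G(Y)$ is non-negative and does not decrease when $Y$ is enlarged. For the Shannon entropy $H$ we get $I_H(Y)=MI(X:Y)$.

Call $G$ a *part of the entropy* if $G$ and $H-G$ are both concave and non-negative, and let $\mathcal G$ be the set of all parts. A concave function on a simplex is lower semicontinuous. Since this applies to both $G$ and $H-G$, every part is continuous.

**Theorem 3.** $\displaystyle \widetilde{UI}(X:Y\setminus Z)=\sup_{G\in\mathcal G}\big[I_G(Y)-I_G(Z)\big].$

*Proof.* Let $G\in\mathcal G$ and $Q\in\Delta_P$. Computing with respect to $Q$,

$$MI_Q(X:Y|Z)=\big[I_G(Y,Z)-I_G(Z)\big]+\big[I_{H-G}(Y,Z)-I_{H-G}(Z)\big]\ge I_G(Y)-I_G(Z).$$

The right side does not depend on $Q$. This proves "$\ge$".

For the converse we start from the Lagrange dual of the convex program (compare [14]). Let $h^*=\max_{Q\in\Delta_P}H_Q(X|Y,Z)$, so that $\widetilde{UI}=H(X|Z)-h^*$. Then

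$$h^*=\max_Q\,\inf_{a,b}\Big\{H_Q(X|Y,Z)+(E_P-E_Q)\big[a_Y(X)+b_Z(X)\big]\Big\},$$

where $Q$ runs over all joint distributions and $a_y,b_z\in\mathbb R^k$. The expression is continuous and concave in $Q$, which ranges over a compact convex set, and it is affine in $(a,b)$. By the minimax theorem we may exchange the two operations.

Given $\varepsilon>0$, choose $(a,b)$ for which the maximum over $Q$ is at most $h^*+\varepsilon$. Adding a constant to $a$ does not change the expression, so we may assume $E_P[a_Y(X)+b_Z(X)]=h^*+\varepsilon$. Taking $Q$ concentrated on one pair $(y,z)$ gives $H(\xi)\le\langle a_y+b_z,\xi\rangle$ for all $\xi\in\Sigma$. Hence the concave functions $F_1(\xi)=\min_y\langle a_y,\xi\rangle$ and $F_2(\xi)=\min_z\langle b_z,\xi\rangle$ satisfy

$$F_1+F_2\ge H,\qquad EF_1(\pi_Y)+EF_2(\pi_Z)\le h^*+\varepsilon.$$

Let $G$ be the least concave majorant of $H-F_2$. Then $G\le F_1$ and $H-G\le F_2$. The main point is that $H-G$ is concave as well. The finite convex decompositions of $\xi$ are exactly the posterior laws of channels $\kappa$ with input distribution $\xi$. Therefore

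$$H(\xi)-G(\xi)=\inf_\kappa\Big\{MI(\xi,\kappa)+\sum_w\min_z\sum_x\xi(x)\kappa(w|x)b_z(x)\Big\},$$

where $MI(\xi,\kappa)$ is the mutual information between input and output. For fixed $\kappa$ both terms are concave in $\xi$, and an infimum of concave functions is concave.

Now $EG(\pi_Y)+E(H-G)(\pi_Z)\le h^*+\varepsilon$, which says that $I_G(Y)-I_G(Z)\ge\widetilde{UI}-\varepsilon$. Finally, subtract from $G$ the affine function that agrees with it at the vertices of $\Sigma$. This leaves $I_G$ unchanged and makes $G$ and $H-G$ non-negative. ∎

Next we bound the size of $\mathcal G$. The counting follows Kolmogorov and Tikhomirov [15]. The reduction to binary coordinates was used for channel upgrading by Ordentlich and Tal [16].

**Lemma 4.** *For $0<\delta\le1$ there is a set $\mathcal N\subseteq\mathcal G$ with $|\mathcal N|\le\exp(C\delta^{-d/2})$ such that every $G\in\mathcal G$ is within $\delta$ of an element of $\mathcal N$ in the supremum norm. Here $C$ depends only on $k$.*

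*Proof.* Parametrize $\Sigma$ by $\theta\in[0,1]^d$ through

$$\xi(\theta)=\Big(\theta_1,\ (1-\theta_1)\theta_2,\ \dots,\ \prod_{j\le d}(1-\theta_j)\Big).$$

This map is affine in each coordinate, and $H(\xi(\theta))=\sum_jh(\theta_j)\prod_{i<j}(1-\theta_i)$, where $h$ is the binary entropy. Let $G\in\mathcal G$ and $g=G\circ\xi$. On every line parallel to an axis, both $g$ and $h-g$ are concave. So on any interval of such a line, $g$ exceeds its chord by at most as much as $h$ exceeds its own chord.

If a random variable $V\in\{u,v\}$ has mean $x>0$, where $0\le u<v$, then

$$E[V\ln V]-x\ln x\le\frac{\operatorname{Var}V}{x}=u+v-x-\frac{uv}{x}\le(\sqrt v-\sqrt u)^2 .$$

Take the grid $t_i=\sin^2(\pi i/2M)$, $0\le i\le M$. Applying the estimate to $V$ and $1-V$ shows that on any subinterval of $[t_{i-1},t_{i+1}]$ the function $g$ exceeds its chord by at most $\varepsilon=\pi^2/(M^2\ln2)$. Moreover, $t_{i+1}-t_i=\sin\frac{\pi}{2M}\sin\frac{(2i+1)\pi}{2M}\le3(t_i-t_{i-1})$.

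Record the integers $\lfloor g/\varepsilon\rfloor$ on the product grid. Consider one of the $(M+1)^{d-1}$ grid lines in the first direction. Since $0\le g\le\log k$, there are $O(M^4)$ possibilities for its first two entries. By the previous paragraph, two consecutive entries leave only a bounded number of possibilities for the next one. Hence there are at most $\exp(O(M^d))$ records.

Two functions with the same record differ by at most $\varepsilon$ on the grid. Interpolating in one coordinate after the other, we see that they differ by at most $(d+1)\varepsilon$ everywhere. Choose $M$ of order $\delta^{-1/2}$ and one function for each record. ∎

## III. Non-negative decompositions on the partial information lattice

The nodes of the PI lattice are the antichains of groups. We identify an antichain with the family $\Gamma$ of all groups that contain one of its members. A non-negative decomposition is then the same as a choice of weights $I_\partial(\Gamma)\ge0$ on the non-empty upward closed families $\Gamma$ of groups such that

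$$\sum_{\Gamma\ni A}I_\partial(\Gamma)=MI(X:A)\quad\text{for every group }A.$$

In these terms,

$$I_\cap(X:A_1;\dots;A_m)=\sum_{\Gamma\ni A_1,\dots,A_m}I_\partial(\Gamma),\qquad UI(X:A\setminus B)=\sum_{\Gamma\ni A,\ \Gamma\not\ni B}I_\partial(\Gamma). \tag{2}$$

All our constructions use the mechanism that makes the measure $I_{\min}$ of [2] non-negative.

**Lemma 5.** *Suppose that $MI(X:A)=\int f_\omega(A)\,d\nu(\omega)$ for all groups $A$, where $\nu$ is a positive measure and each $f_\omega$ is non-negative and increasing under inclusion. Then*

$$I_\cap(X:A_1;\dots;A_m)=\int\min_if_\omega(A_i)\,d\nu(\omega)$$

*gives a non-negative decomposition, with $UI(X:A\setminus B)=\int(f_\omega(A)-f_\omega(B))_+\,d\nu(\omega)$.*

*Proof.* For $t\ge0$ the family $\{A:f_\omega(A)>t\}$ is upward closed. Let $I_\partial(\Gamma)$ be the $d\nu\,dt$-measure of the set of pairs $(\omega,t)$ for which this family equals $\Gamma$. Integrating over $t$ gives all the formulas. ∎

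### A. One decomposition for all systems

*Proof of Theorem 1, part 1.* For $j\ge1$ let $\mathcal N_j$ be the set from Lemma 4 with $\delta=2^{-j}$. Close it under permutations of the states and under $G\mapsto H-G$. This enlarges it by a factor of at most $2\,k!$. Let $\nu$ be the mixture of the uniform distributions on the sets $\mathcal N_j$ with weights $2^{-j}$, and define

$$I_\cap(X:A_1;\dots;A_m)=2\int\min_iI_G(A_i)\,d\nu(G).$$

Since $I_G+I_{H-G}=MI$, Lemma 5 applies. The integral is a uniformly convergent series of continuous functions of the pair marginals, and it is invariant under permutations by construction.

Put $D_G=I_G(A)-I_G(B)$ and $\eta=\widetilde{UI}(X:A\setminus B)$. By Theorem 3,

$$(D_G)_++(D_{H-G})_+=\max\{0,D_G,D_{H-G},D_H\}\le\eta .$$

Integrating gives $UI\le\eta$.

If $\eta>0$, Theorem 3 provides a part $G$ with $D_G\ge\eta/2$. Let $j\ge1$ be minimal with $2^{-j}\le\eta/8$. Since $D_G=EG(\pi_B)-EG(\pi_A)$, some $G'\in\mathcal N_j$ has $D_{G'}\ge\eta/4$. Therefore

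$$UI(X:A\setminus B)\ge\frac{2^{-j}}{|\mathcal N_j|}\cdot\frac\eta2\ge\exp(-C\eta^{-d/2}),$$

where the last step uses Lemma 4 and $\eta\le\log k$. ∎

### B. A fixed system

*Proof of Theorem 2, part 1.* As in Fréchet's embedding of a metric space, we compare every group with a reference group $R$. The functions

$$f_R(A)=\widetilde{UI}(X:A\setminus R),\qquad g_R(A)=\widetilde{SI}(X:A;R)=MI(X:R)-\widetilde{UI}(X:R\setminus A)$$

are non-negative and sum to $MI(X:A)$. They increase with $A$ by [3, Lemmas 3 and 4]. Lemma 5 gives a non-negative decomposition with

$$UI_R(X:A\setminus B)=(f_R(A)-f_R(B))_++(g_R(A)-g_R(B))_+ .$$

The function $\widetilde{UI}$ satisfies the triangle inequality in its two source arguments. This is [17, Proposition 2], and it also follows from Theorem 3. Hence each of the two differences is at most $\widetilde{UI}(X:A\setminus B)$, and so is their sum $MI(X:A)-MI(X:B)$. Thus $UI_R\le\widetilde{UI}$, with equality when $B=R$. Now average these decompositions over the $n$ single sources $R$, or over all $2^n-1$ groups. ∎

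### C. Binary targets and superadditivity

For $k=2$, Theorem 3 gives a short proof of the exact extension known from [8], [9]. Identify $\Sigma$ with $[0,1]$ and let $G_t(x)=\min\{x(1-t),t(1-x)\}$, so that $-G_t''$ is the point mass at $t$. The parts of the entropy are exactly the functions $\int_0^1G_t\,u(t)\,dt$ with $0\le u\le|h''|$, and $h$ itself corresponds to $u=|h''|$. Hence

$$\widetilde{UI}(X:A\setminus B)=\int_0^1\big(I_{G_t}(A)-I_{G_t}(B)\big)_+|h''(t)|\,dt,$$

and Lemma 5 gives a non-negative decomposition with $UI=\widetilde{UI}$.

The difference between two and three states already shows in an inequality proposed in [3, Section V].

**Lemma 6.** *The inequality*

$$\widetilde{UI}(X:Y\setminus(Z,W))+\widetilde{UI}(X:Z\setminus(Y,W))\le\widetilde{UI}(X:(Y,Z)\setminus W)$$

*holds whenever $X$ is binary. It fails for some sources when $X$ is uniform on three states.*

*Proof.* For binary $X$ we can use (2). The two terms on the left count disjoint sets of families $\Gamma$, and each of these families is counted on the right.

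Let $X$ be uniform on $\{1,2,3\}$, and let $X_i$ be the indicator of $X=i$. Then $H(X_i)=\log3-\frac23$. According to an independent fair coin, let $(Y,Z,W)$ be either $(X_1,X_2,*)$ or $(*,*,X_3)$, where $*$ is an erasure symbol. Then $W\preceq(Y,Z)$, so the right side equals $MI(X:(Y,Z))-MI(X:W)=\frac13$. Theorem 3 with the part $G(\xi)=h(\xi_1)$ bounds the first term on the left from below by

$$MI(X_1:Y)-MI(X_1:(Z,W))=\tfrac12H(X_1)-\big(2H(X_1)-\log3\big)=1-\tfrac12\log3 .$$

By symmetry, the left side is at least $2-\log3>0.41$. ∎

## IV. Targets with three or more states

From now on $d\ge2$ and $p$ has full support. We construct many pairs of sources $(Y_s,Z_s)$ such that $Y_s$ is a garbling of every $Z_{s'}$ except its own partner. In order theory this pattern is called a standard example [18]. The difficulty is to have exponentially many pairs while each $Y_s$ keeps a polynomial amount of unique information against $Z_s$.

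### A. An inequality for convex functions

Let $T\subset\mathbb R^d$ be a regular simplex with centre $0$ whose vertices $u_0,\dots,u_d$ are unit vectors. It contains the ball of radius $1/d$ around $0$. For a simplex $S$ of any dimension, put

$$J_S\phi=(\text{mean of }\phi\text{ over the vertices of }S)-\phi(\text{barycentre of }S).$$

For a $d$-simplex $S$, put $K_S=d\sum_FJ_F$, where $F$ runs over the facets of $S$. We regard $J_S$ and $K_S$ as signed measures. They vanish on affine functions and are non-negative on convex functions.

If $\phi$ is convex on a simplex $S$ with $r$ vertices, and $L$ is the affine function that agrees with $\phi$ at the vertices, then

$$-r\,J_S\phi\le\phi-L\le0\quad\text{on }S. \tag{3}$$

Indeed, for each $x\in S$ the barycentre can be written as $\frac1rx+\frac{r-1}rx'$ with $x'\in S$, and $L-\phi$ is concave and non-negative.

The next proof is a form of Alexandrov's volume argument for subgradients; see [19].

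**Lemma 7.** *Let $S_1,\dots,S_m$ be disjoint translates of $\ell T$, each at distance at least $M$ from the complement of $RT$. Then every continuous convex function $\phi$ on $RT$ satisfies*

$$\sum_{i=1}^m(J_{S_i}\phi-K_{S_i}\phi)\le(d+1)\frac{\ell}{M}\,m^{1-1/d}\,J_{RT}\phi .$$

*Proof.* Put $D=J_{RT}\phi$ and $\tau_i=J_{S_i}\phi-K_{S_i}\phi$. By (3), after subtracting an affine function we have $-(d+1)D\le\phi\le0$.

Suppose that $\tau_i>0$, and let $L_i$ interpolate $\phi$ at the vertices of $S_i$. At the centre of $S_i$ we have $\phi-L_i=-J_{S_i}\phi$. On the boundary of $S_i$ we have $\phi-L_i\ge-K_{S_i}\phi$, by (3) applied to the facets.

Let $B_i$ be the open ball with centre $\nabla L_i$ and radius $\tau_i/\ell$. For $g\in B_i$, the function $\phi-\langle g,\cdot\rangle$ is strictly larger on the boundary of $S_i$ than at its centre. By convexity, all its minimizers over $RT$ lie in $S_i$. Consequently the balls $B_i$ are disjoint.

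If $x$ is such a minimizer and $g\neq0$, then $\phi(x+Mg/|g|)\ge\phi(x)+M|g|$. So $|g|\le(d+1)D/M$. Comparing volumes gives

$$\sum_i(\tau_i)_+^d\le\big((d+1)\ell D/M\big)^d,$$

and Hölder's inequality finishes the proof. ∎

The factor $m^{1-1/d}$ is constant for $d=1$. For $d\ge2$ it makes the bound for a small fraction of a family of simplices much smaller than the bound for the whole family. The construction depends on this gap.

### B. The sources

**Theorem 8.** *Let $k\ge3$ and let $p$ have full support. There are $c,C>0$, depending only on $p$, such that for every integer $M\ge1$ there exist $2^{M^d}$ pairs of sources $(Y_s,Z_s)$ and two sources $V_-\preceq V_+$ with the following properties:*

1. *$Y_s\preceq Z_{s'}$ whenever $s\ne s'$.*
2. *$V_-\preceq Z_s$ and $Y_s\preceq V_+$ for all $s$, and $MI(X:V_+)-MI(X:V_-)\le C/M^2$.*
3. *$\widetilde{UI}(X:Y_s\setminus Z_s)\ge c/M^2$ for all $s$.*

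*Proof.* We first construct the posterior laws in $\mathbb R^d$ and then move them into $\Sigma$.

*The index set.* Since $d\ge2$, we can define $\varepsilon\in(0,1)$ by

$$\varepsilon^{1-1/d}=\frac1{64\,d^5(d+1)} .$$

Fix an integer $q$ with $q^\varepsilon\ge4$. Let $\Lambda=\{1,\dots,M\}^d$, and consider words $s\in\{1,\dots,q\}^\Lambda$. At most $2^{M^d}q^{(1-\varepsilon)M^d}$ words agree with a given word in more than $\varepsilon M^d$ places. A greedy choice therefore yields $2^{M^d}$ words, any two of which agree in at most $\varepsilon M^d$ places. These words index the pairs.

*The simplices.* The function $\gamma(x)=\max_i\langle-d\,u_i,x\rangle$ is convex, non-negative, positively homogeneous and $d$-Lipschitz. It equals $1$ on the boundary of $T$. Choose a unit vector $v$ for which the numbers $\langle u_i,v\rangle$ are distinct. There is $r_0\in(0,1]$ such that $\gamma$ is linear on each of the two balls of radius $r_0$ around $\pm v$. By homogeneity,

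$$\gamma\text{ is linear on }jv+r_0T\text{ for every integer }j\ne0. \tag{4}$$

For $a\in\mathbb Z^d$ and $1\le j\le q$ put

$$\ell=\frac{r_0}{8q},\qquad z_{a,j}=a+\frac{j}{8q}\,v,\qquad S_{a,j}=z_{a,j}+\ell T .$$

The simplex $S_{a,j}$ lies within distance $1/4$ of $a$. Let $R=2d^2M$. For $a\in\Lambda$, the simplex $S_{a,j}$ is at distance at least $M$ from the complement of $RT$. We write $J_{a,j}$ and $K_{a,j}$ for its two signed measures.

*The posterior laws.* Put $w=(d+1)\ell\,\varepsilon^{1-1/d}M^{d-2}$, and define

$$\begin{aligned}
\alpha_s&=\sum_{a\in\Lambda}J_{a,s_a},\\
\beta_s&=\sum_{a\in\Lambda}\Big(K_{a,s_a}+\sum_{j\ne s_a}J_{a,j}\Big)+wJ_{RT},\\
\omega&=\sum_{a\in\Lambda}\sum_{j}\big(K_{a,j}+J_{a,j}\big)+wJ_{RT}.
\end{aligned}$$

The measure $\omega$ is a sum of terms $J_S$ with positive coefficients, and $\alpha_s$ and $\beta_s$ are subsums. Let $\mu$ be the positive measure that places the coefficient of each term of $\omega$ at the barycentre of its simplex. Its mass $|\mu|$ lies between $M^d$ and a constant multiple of $M^d$. The measures

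$$\mu,\qquad\mu+\alpha_s,\qquad\mu+\beta_s,\qquad\mu+\omega$$

are non-negative, are supported in $RT$, and have the same mass and the same mean.

Normalize them, and map $\mathbb R^d$ onto the affine hull of $\Sigma$ by a similarity that sends the mean to $p$. We take the ratio to be $\rho/M$, with $\rho=\min_xp(x)/(8d^2)$. Then every point in the image of $RT$ has all coordinates at least $\min_xp(x)/2$. The resulting laws are the posterior laws of sources $V_-$, $Y_s$, $Z_s$ and $V_+$, in this order. We take all sources conditionally independent given $X$, and we continue to use the coordinates of $\mathbb R^d$.

*Property 1.* Let $s\ne s'$ and let $\phi$ be continuous and convex. If $s_a\ne s'_a$, then the term $J_{a,s_a}$ of $\alpha_s$ also occurs in $\beta_{s'}$. Cancelling these terms and dropping non-negative ones, we get

$$\beta_{s'}\phi-\alpha_s\phi\ge wJ_{RT}\phi-\sum_{a:\,s_a=s'_a}\big(J_{a,s_a}\phi-K_{a,s_a}\phi\big).$$

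The sum has at most $\varepsilon M^d$ terms. By Lemma 7 and the choice of $w$, the right side is non-negative. Now apply (1).

*Property 2.* The garbling relations follow from (1), because $\omega$, $\beta_s$ and $\omega-\alpha_s$ are non-negative on convex functions. In our coordinates the entropy has second derivatives $O(M^{-2})$ on $RT$. Hence

$$MI(X:V_+)-MI(X:V_-)=\frac{\omega(-H)}{|\mu|}=O\Big(\frac{M^{d-2}+w}{M^d}\Big)=O(M^{-2}).$$

*Property 3.* We construct a convex function that detects the word $s$. Extend $s$ to $\mathbb Z^d$ by putting $s_a=1$ outside $\Lambda$, and let

$$\psi(x)=\max_{a\in\mathbb Z^d}\Big[\frac1{4d}\gamma(x-z_{a,s_a})-|x-a|^2\Big],\qquad\phi(x)=|x|^2+\psi(x).$$

Since $|x|^2-|x-a|^2$ is affine, $\phi$ is convex.

If $|x-a|=r$, the term with index $a$ lies between $-r^2$ and $\frac14(r+\frac18)-r^2$. Some lattice point has $r\le\sqrt d/2$, so only terms with bounded $r$ attain the maximum. Therefore $\psi$ is Lipschitz, with a constant $C_d$ that depends only on $d$. The same bounds give $\psi\le1$ and $\psi(0)\ge0$, and so

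$$J_{RT}\phi\le R^2+1\le8d^4M^2 .$$

If $|x-a|\le1/4$, the term with index $a$ is at least $-1/16$. All other terms have $r\ge3/4$ and are at most $-11/32$. So on this ball, $\phi$ equals $\gamma(x-z_{a,s_a})/(4d)$ plus an affine function. Using (4) and the fact that $\gamma=1$ on the boundary of $T$, we find

$$J_{a,s_a}\phi=\frac{\ell}{4d},\qquad K_{a,s_a}\phi=0,\qquad J_{a,j}\phi=0\quad(j\ne s_a).$$

By the choice of $\varepsilon$,

$$\alpha_s\phi-\beta_s\phi\ge\frac{\ell M^d}{4d}-8d^4M^2w=\frac{\ell M^d}{8d}. \tag{5}$$

Now let $Q$ be any distribution of $(X,Y_s,Z_s)$ with the given pair marginals. Let $\xi_Y$, $\xi_Z$ and $\xi$ be the posteriors under $Q$ given $Y_s$, given $Z_s$ and given both, in our coordinates. Then $E[\xi|Y_s]=\xi_Y$ and $E[\xi|Z_s]=\xi_Z$. Put

$$\sigma^2=E|\xi-\xi_Z|^2=E|\xi|^2-E|\xi_Z|^2 .$$

By (5), Jensen's inequality and the Lipschitz bound on $\psi$,

$$\frac{\ell M^d}{8d\,|\mu|}\le E\phi(\xi_Y)-E\phi(\xi_Z)\le E\phi(\xi)-E\phi(\xi_Z)\le\sigma^2+C_d\,\sigma .$$

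Thus $\sigma$ is bounded below by a positive constant independent of $M$, $s$ and $Q$. The quantity $MI_Q(X:Y_s|Z_s)$ is the expected relative entropy between the posterior given both sources and the posterior given $Z_s$. By Pinsker's inequality it is at least $\frac12(\rho/M)^2\sigma^2$. Minimizing over $Q$ proves property 3. ∎

### C. Consequences for non-negative decompositions

Take any $N$ of the pairs from Theorem 8, together with $V_-$ and $V_+$. Consider a non-negative decomposition of this system that respects garbling. By (2), a family $\Gamma$ of positive weight that contains a source also contains every source above it in the garbling order.

Suppose that such a family contains $Y_s$ but not $Z_s$. Then it contains $Z_{s'}$ for every $s'\ne s$, so it contributes to the unique information of no other pair. It also contains $V_+$, and it does not contain $V_-$. Hence

$$\sum_sUI(X:Y_s\setminus Z_s)\le UI(X:V_+\setminus V_-)=MI(X:V_+)-MI(X:V_-)\le\frac C{M^2},$$

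where the equality uses $UI(X:V_-\setminus V_+)=0$. So for some $s$,

$$UI(X:Y_s\setminus Z_s)\le\frac{C}{NM^2},\qquad\widetilde{UI}(X:Y_s\setminus Z_s)\ge\frac c{M^2}. \tag{6}$$

*Proof of Theorem 1, part 2.* Apply (6) with $M=\lfloor\sqrt{c/\eta}\rfloor$ and $N=2^{M^d}$. ∎

*Proof of Theorem 2, part 2.* For single sources, apply (6) with $N=\lfloor n/2\rfloor-1$ and any $M$ with $2^{M^d}\ge N$. If $n$ is odd, add a constant source.

For groups we use secret sharing, which Rauh [20] related to the PI lattice. Take the system just constructed with $\binom n{\lfloor n/2\rfloor}$ sources, and index these sources as $W_A$ by the subsets $A\subseteq\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$. Encode $W_A$ in a finite cyclic group and write it as a sum of uniformly random shares, one for each $i\in A$. Use fresh randomness for each $A$. The $i$-th new source consists of all shares given to $i$.

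A group $A$ of size $\lfloor n/2\rfloor$ holds all shares of $W_A$ and misses a share of every other $W_{A'}$. It therefore observes $W_A$ and independent noise, and it has the same posterior law as $W_A$. By (1) and Theorem 3, the garbling relations and the values of $\widetilde{UI}$ carry over to these groups. The argument for (6) applies to them, with $N$ of order $2^n/\sqrt n$. ∎

## V. Conclusions

The function $\widetilde{UI}$ says when a source has unique information, and it says how much. The first statement is compatible with a non-negative decomposition on the PI lattice, for every target and any number of sources. The second is compatible for binary targets. From three states on, a non-negative decomposition that respects garbling must make some unique informations exponentially small, at the rate given by Theorem 1.

Theorem 3 explains the conflict. The function $\widetilde{UI}$ chooses the most favourable part of the entropy separately for each pair of sources, while a decomposition has to serve all pairs from one supply of mutual information. For a binary target, every part of the entropy is assembled from the same family $G_t$, so all these choices can be made at once. For larger targets, Theorem 8 produces exponentially many pairs whose unique informations must be paid for separately. Their number matches the bound of Lemma 4 up to a constant in the exponent.

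The decomposition in Theorem 1 depends on a choice of nets, and we do not claim that it is canonical. The constants $c$ and $C$ are not matched, and a factor $\sqrt n$ remains open for groups in Theorem 2. The impossibility results use the assumption that garbling is respected. We do not know whether a non-negative decomposition without this property can keep $UI$ above a power of $\widetilde{UI}$ for a fixed target with at least three states.
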